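# The Limits of Mechanism-Driven Distributed Optimization: Dominant Strategies Require Exponential Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed optimization is used so that participants can keep their cost functions private. Vickrey–Clarke–Groves (VCG) payments are added so that honesty is optimal whatever the others do. We prove that these two aims are incompatible with efficiency, even for separable convex problems. Suppose $N$ participants with concave utilities share $n$ divisible resources. If following the protocol is a dominant strategy up to a small constant error, then either some participant discloses $2^{\Omega(n)}$ bits about its utility, or the worst-case fraction of the optimal welfare is at most $\min\{1/2,4/N\}$, up to an arbitrarily small term. Splitting every resource equally already guarantees $1/N$. The result allows randomization, private channels to a trusted administrator, real-valued messages and arbitrary payments. In contrast, polynomially many bits give nearly optimal welfare if honesty need only be an ex-post equilibrium. For high-dimensional markets with bounded shadow prices, we show that the least loss achievable in dominant strategies with limited disclosure is $\Theta(\sqrt N)$. A shadow pricing mechanism that visits each participant once attains it.

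## 1 Introduction

In supply chains, power systems and transportation networks, a collective decision often has to be made by parties who will not hand their cost functions to a coordinator. A distributed algorithm avoids this by asking each party a sequence of local questions, such as how much it would supply at a proposed price. The parties are self-interested, so the algorithm must be accompanied by payments.

Xie et al. (2026) develop this approach for convex problems with coupled objectives and coupled constraints. They pair a distributed solver with two payment rules. Shadow pricing needs one run of the solver but can be manipulated. VCG needs $N+1$ runs, and their Proposition 6 shows that it makes the true cost function optimal regardless of what the others report. They ask how such mechanisms can be improved in both their guarantees and their cost.

That proposition assumes that every participant uses one fixed function, true or false, throughout the computation. An undisclosed function does not bind its owner in this way. Questions carry information about the other participants, and a participant can adapt its answers to that information. It is well known that VCG then guarantees only an ex-post equilibrium. The issue is whether a better solver, better payments, hidden messages or random noise can restore the dominant-strategy guarantee without restoring disclosure.

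We show that none of these can. Our contributions are as follows.

- **An impossibility theorem.** For divisible resources, an approximately dominant-strategy mechanism with subexponential disclosure improves the worst-case guarantee of equal splitting by at most a factor of about four. For two participants it gives essentially no improvement (Theorem 1). The exponential order of the disclosure bound is optimal.
- **The optimal loss in large markets.** With bounded shadow prices and sufficiently many commodities, every such mechanism loses $\Omega(\sqrt N)$. One pass of shadow pricing loses $O(\sqrt N)$ (Theorem 2 and Proposition 2). Further iterations therefore cannot improve the order of the loss.
- **A method for randomized protocols with private channels.** We identify the moment at which a participant is about to commit to one entry of its private data, and we construct a strategy that switches at that moment. It follows that a participant cannot benefit from a hidden compatibility between its own data and another's (Proposition 1).

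Section 2 reviews earlier work and Section 3 gives the model. Section 4 develops the lower bound. Section 5 returns to shadow pricing and VCG, and Section 6 concludes. The longer proofs are in the Supplementary Material.

## 2 Literature review

Parkes and Shneidman (2004) studied distributed implementations of VCG and adopted ex-post equilibrium as the solution concept. Tanaka et al. (2017) developed faithful implementations of dual decomposition and consensus algorithms. Chen and Wang (2026) obtained approximate equilibrium guarantees for distributed stochastic gradient descent. These positive results do not determine what is achievable in dominant strategies.

The communication cost of incentives was studied by Fadel and Segal (2009). Rubinstein et al. (2021) separated ex-post from dominant-strategy implementation exponentially, for a specially constructed choice rule. Dobzinski et al. (2022) proved such separations for exact welfare maximization with gross substitutes and with a single good of decreasing marginal value. For the single good they also gave a dominant-strategy approximation scheme. They left private channels, and dominance in expectation, to future work.

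The closest result is due to Qiu (2026). He proves polynomial inapproximability for deterministic dominant-strategy auctions with gross substitutes. He also rules out a $0.9999$-approximation for two bidders by distributions over such auctions. His bounds assume public messages, exact dominance, individual rationality and no payments to bidders. Ours need none of these assumptions, apply to dominance in expectation, and bound information rather than message length. They concern divisible goods and do not imply his results for indivisible goods.

Several ingredients are borrowed. The idea that an opponent can reward one message and punish another underlies the three lower-bound papers above. Lemma 1 is a discrete envelope argument in the manner of Myerson (1981). We use the behavioral form of a mixed strategy (Kuhn, 1953) and superadditivity of information (see Bar-Yossef et al., 2004). Encoding data in exponentially many partitions of the goods goes back to Nisan (2002). The upper bounds in Section 5 adapt known methods (Groves, 1973; Zinkevich, 2003; Agrawal and Devanur, 2015; Li et al., 2020) and are included to show tightness.

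## 3 Problem formulation

### 3.1 The optimization problem

As in Xie et al. (2026), $N$ participants face the problem

$$
f^*=\min_x\ \sum_{i=1}^N f_i(x)\qquad\text{s.t.}\qquad \sum_{i=1}^N A_ix_i=d,\quad x_i\in\Omega_i. \tag{P}
$$

The sets $\Omega_i$ are compact and convex. The constraints are public and feasible. The convex cost $f_i$ is private and belongs to a known class $\mathcal F_i$. We write $f=\sum_i f_i$ and $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm.

We work with two separable special cases. Lower bounds for them also apply to mechanisms designed for larger classes, including those with coupled objectives.

**Example 1 (divisible resources).** Let $\Omega_i=[0,1]^n$, with the constraint $\sum_i x_i=\mathbf 1$. The cost $f_i$ is the negative of a utility of $x_i$. Utilities belong to the class $\mathcal V_n$ of continuous, concave, nondecreasing functions $[0,1]^n\to[0,1]$ that vanish at $0$. The outcome must be feasible. Its welfare is $-f(x)$, and $\mathrm{OPT}=-f^*$. By concavity, the equal split $x_i=\mathbf 1/N$ has welfare at least $\mathrm{OPT}/N$.

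**Example 2 (a market with balancing costs).** Let $A_i=I$, and let $\Omega_i$ be a subset of the unit ball of $\mathbb R^n$ containing $0$. Each $f_i$ is a convex, 1-Lipschitz function of $x_i$ with $f_i(0)=0$. The outcome may violate the coupling constraint, and its *loss* is

$$
f(x)-f^*+\Big\|\sum_i x_i-d\Big\|.
$$

If (P) has an optimal multiplier of norm at most $1/2$, the loss is at least $|f(x)-f^*|$ and at least half the constraint violation.

### 3.2 Incentives vs disclosure

A *distributed mechanism* runs for an arbitrary finite number $T$ of rounds. In each round, a trusted administrator sends each participant a private message, and each participant replies. At the end, the administrator chooses an outcome $x$ and a payment $\Pi_i\in\mathbb R$ to each participant. All its choices may be random and may depend on the entire history. Messages lie in standard Borel spaces, so real vectors are allowed. We assume that expected payments are finite. Since the administrator can relay messages, the model includes every peer-to-peer network.

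The *view* $h_i$ of participant $i$ consists of the messages it has sent and received. A *strategy* measurably assigns a distribution of replies to each view. The mechanism prescribes a strategy $\sigma_i[f_i]$ for each $f_i\in\mathcal F_i$, and a participant who follows it is *honest*. Participant $i$ has payoff $\Pi_i-f_i(x)$. We use three criteria.

1. The mechanism is **$\delta$-dominant** if no participant can gain more than $\delta$ in expectation by deviating from honesty, whatever strategies the others use.
2. It is **$\delta$-ex-post** if this holds whenever the others are honest for some fixed cost functions.
3. Its **disclosure** is the supremum of the mutual information $I(f_j;h_j)$, in bits, under honest play. The supremum is over participants $j$, finitely supported distributions of $f_j$, and fixed costs of the others.

If each participant sends at most $C$ bits, the disclosure is at most $C$. This follows from the chain rule, because a message to $j$ is independent of $f_j$ given $j$'s earlier view.

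**Example 3.** The following situation illustrates the gap between the first two criteria. Participant 1 can use either of two plans, $b$ and $c$. Participant 2 has a long list of acceptable plans. A solver asks participant 2 about $c$ and then about $b$, and VCG rewards participant 1 if a common plan is found. Suppose participant 2 follows the rule "reject $c$, and accept $b$ unless I have been asked about $c$." No fixed cost function produces this behavior. Against it, participant 1 gains by concealing $c$.

## 4 Lower bound

A general protocol need not ask about individual plans. It can add decoys, collect information gradually, or use payments to offset the behavior in Example 3. We first show that a version of that behavior is always available. We then build convex instances on which it is decisive.

### 4.1 Preliminaries for the lower bound

Fix an integer $\ell\ge2$, and put $L=\ell^2$ and $k=L^L$. Let $q\ge2$ and $M\ge k$ be integers. Elements of $[M]$ are *keys*, and elements of $[q]$ are *labels*. A *key set* is a nonempty set of at most $k$ keys. A *table* is a map $B:[M]\to[q]$.

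In this subsection we fix two participants $i\ne j$. The others are honest with fixed costs.

**Assumption 1.**

(i) Each key set $S$ determines a $[0,1]$-valued function $v_S$ of the outcome, with $v_{S'}\le v_S$ whenever $S'\subseteq S$. Moreover, $-tv_S\in\mathcal F_i$ for $t\in\{0,1/L,\dots,1\}$.

(ii) Each table $B$ determines a cost $f_B\in\mathcal F_j$.

(iii) The mechanism is $\delta$-dominant and has disclosure at most $C$, where

$$
\delta\le\frac1{3L^2},\qquad C\le\frac{M}{kq^2L^3}. \tag{1}
$$

Let $a(t,S,\tau)$ be the expectation of $v_S(x)$ when $i$ is honest with cost $-tv_S$ and $j$ uses the strategy $\tau$. For $0\le s\le L$, define

$$
G_s(S,\tau)=\frac1L\sum_{s'=1}^{s}a(s'/L,S,\tau)\in[0,1].
$$

The next lemma eliminates the payments. It is our only use of dominance.

**Lemma 1.** *Under Assumption 1, for every strategy $\tau$, every $s$ and all key sets $S'\subseteq S$,*

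$$
G_s(S',\tau)\le G_s(S,\tau)+2/L.
$$

Fix a label $y$. Let $\tau^0$ be the strategy that behaves like an honest participant with a uniformly random table. For a key $c$, let $\tau^c$ do the same with the table conditioned on $B(c)=y$. Section A2 writes both as functions of the view, so it makes sense to switch between them during a run.

**Lemma 2.** *Under Assumption 1, there are times $T_c\in[T]\cup\{\infty\}$, one for each key $c$, such that the event $T_c=u$ is a fixed function of $j$'s view just before its $u$th reply. Whenever $i$ is honest with a fixed cost, the following hold.*

(i) *Under $\tau^0$, the expected number of keys with $T_c<\infty$ is at most $M/(kL)$.*

(ii) *Using $\tau^0$ before round $T_c$ and $\tau^c$ from then on gives an outcome distribution within total variation distance $1/(2L)$ of that under $\tau^c$.*

We say that $c$ is *opened* at time $T_c$. Thus few keys are opened, and $j$ can postpone deciding on an entry until its key is opened.

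For $r\in[L]$, let $S$ be a uniformly random set of $L^r$ keys and let $b$ be uniform in $S$. Put

$$
\bar G^0_s(r)=\mathbb E\,G_s(S,\tau^0),\qquad \bar G^1_s(r)=\mathbb E\,G_s(S,\tau^b).
$$

**Lemma 3.** *Under Assumption 1, for every $s$ and $1\le r<L$,*

$$
\bar G^1_s(r)\le\bar G^0_s(r+1)+5/L,\qquad \bar G^0_s(r)\le\bar G^1_s(r+1)+5/L.
$$

A *random weight* is uniform on $\{(L-\ell+1)/L,\dots,1\}$, so it is at least $1-1/\ell$. A *random marked key set* $(S,b)$ is obtained by choosing $r$ uniformly in $[L]$ and then drawing $S$ and $b$ as above.

**Proposition 1.** *Under Assumption 1, let $t$ be a random weight and let $(S,b)$ be an independent random marked key set. Then*

$$
\big|\mathbb E\,a(t,S,\tau^b)-\mathbb E\,a(t,S,\tau^0)\big|\le12/\ell.
$$

*Proof.* Let $\bar G^0_s$ and $\bar G^1_s$ denote the averages over $r\in[L]$. Sum each inequality of Lemma 3 over $r<L$, and bound the missing term on the left by $1$. This gives $|\bar G^1_s-\bar G^0_s|\le6/L$. The two expectations in the statement equal $(L/\ell)(\bar G^1_L-\bar G^1_{L-\ell})$ and $(L/\ell)(\bar G^0_L-\bar G^0_{L-\ell})$. ∎

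In words, planting a chosen label at one of $i$'s keys in $j$'s table has almost no effect on the value that $i$ receives.

### 4.2 Description of the instances

We now construct utilities for Example 1. Set

$$
q=N\ell k^2,\qquad D=4N^4q\ell,\qquad \Lambda=N^{2^D},\qquad m=\lfloor n/\Lambda\rfloor,\qquad M=\Big\lfloor\frac{e^{m/D^2}}{2N^2}\Big\rfloor. \tag{2}
$$

For fixed $N$ and $\ell$, only $m$ and $M$ depend on $n$, and $M=2^{\Theta(n)}$. We take $n$ large enough that $M\ge q$.

**Private data.** For every $j\ne i$, participant $i$ holds a key set $S_{ij}$ and a table $B_{ij}$. The pair $\{i,j\}$ *matches* if

$$
B_{ji}(S_{ij})\cap B_{ij}(S_{ji})\ne\emptyset .
$$

**Plans.** A *plan* $z$ specifies a key $c_{ij}$ for each ordered pair and a label $y_{ij}=y_{ji}$ for each unordered pair. Participant $i$ *accepts* $z$ if

$$
c_{ij}\in S_{ij}\quad\text{and}\quad y_{ij}=B_{ij}(c_{ji})\qquad\text{for all }j\ne i.
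$$

We identify $z$ with its set of *tokens* $(i,j,c_{ij})$ and $(\{i,j\},y_{ij})$. A plan has at most $2N^2$ tokens. The set $\Theta$ of all possible tokens has size at most $2N^2M\le e^{m/D^2}$.

**Resources.** Fix maps $\chi_1,\dots,\chi_m:\Theta\to[D]$ such that any two distinct tokens collide under at most $2m/D$ of them. Such maps exist: for independent uniformly random maps, Hoeffding's inequality bounds the failure probability of each pair by $e^{-2m/D^2}$, and there are fewer than $|\Theta|^2$ pairs.

Index $m\Lambda$ resources by the pairs $(\nu,\Phi)$, where $\nu\in[m]$ and $\Phi$ is a map from subsets of $[D]$ to $[N]$. Plan $z$ assigns resource $(\nu,\Phi)$ to participant $\Phi(\chi_\nu(z))$. It assigns any remaining resources to participant 1. Write $\kappa_i(z)\in\{0,1\}^n$ for the bundle of $i$, so that $\sum_i\kappa_i(z)=\mathbf 1$.

**Utilities.** Let $K_i$ be the convex hull of the bundles $\kappa_i(z)$ over the plans that $i$ accepts. Let $\mathcal P$ be the set of vectors with $m$ entries equal to $1/m$ and all other entries zero. Define

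$$
v_i(x_i)=1-\min_{\kappa\in K_i}\ \max_{p\in\mathcal P}\ p^{\mathrm T}(\kappa-x_i)_+, \tag{3}
$$

where the positive part is taken coordinatewise.

**Lemma 4.** *The utilities (3) have the following properties.*

(i) *Each $v_i$ belongs to $\mathcal V_n$, is $m^{-1/2}$-Lipschitz, and does not decrease when one of $i$'s key sets is enlarged.*

(ii) *If every pair in $J\subseteq[N]$ matches, some feasible allocation has $v_i(x_i)=1$ for all $i\in J$.*

(iii) *If no pair in $Q\subseteq[N]$ matches, there is $p\in\mathcal P$ such that $v_i(x_i)\le p^{\mathrm T}x_i+1/\ell$ for all $i\in Q$ and all $x_i\in[0,1]^n$.*

Participants who all match can therefore be satisfied simultaneously. Participants among whom there is no match share about one unit of utility.

### 4.3 Efficiency analysis

For a graph $H$ on $[N]$, define a random instance $\mathcal D_H$ as follows. Draw independent random weights $t_i$ and independent random marked key sets $(S_{ij},b_{ij})$. Then draw the tables uniformly, subject to

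$$
B_{ji}(b_{ij})=B_{ij}(b_{ji})\qquad\text{for every edge }\{i,j\}\text{ of }H.
$$

Participant $i$ has cost $-t_iv_i$. Every edge of $H$ matches. By a union bound, each other pair matches with probability at most $k^2/q=1/(N\ell)$. Let $\alpha_i(H)$ be the expectation of $v_i(x_i)$ under $\mathcal D_H$ and honest play.

**Lemma 5.** *Suppose a mechanism for Example 1 satisfies (1).*

(i) *Adding an edge incident to $i$ changes $\alpha_i(H)$ by at most $12/\ell$.*

(ii) *If $Q$ contains no edge of $H$, then $\sum_{i\in Q}\alpha_i(H)\le1+N^2/\ell$.*

By (i), each participant receives about what it would receive if it conflicted with everyone. By (ii), only a few such participants can receive much. This leads to the main result.

**Theorem 1.** *For every $N\ge2$ and $\gamma>0$, there are $\delta,\eta>0$ and $n_0$ with the following property. Let $n\ge n_0$, and consider any $\delta$-dominant mechanism for Example 1 with disclosure at most $2^{\eta n}$. Write $W$ for its expected welfare under honest play.*

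(i) *On some instance with $\mathrm{OPT}>0$,*

$$
W\le\Big(\min\Big\{\frac12,\frac4N\Big\}+\gamma\Big)\mathrm{OPT}.
$$

(ii) *On some instance, $\mathrm{OPT}-W\ge N-2\sqrt N-\gamma$.*

Equal splitting has ratio $1/N$ and additive loss at most $N-1$. Thus (i) is sharp for $N=2$ and sharp up to a factor of four for every $N$, while (ii) is sharp to first order in $N$.

**Remark 1.** The proof uses only the finite family of costs $-tv_i$ with $t\in\{0,1/L,\dots,1\}$. It therefore applies even if dominance and the disclosure bound are required only on that family. Each of these costs has an $O(M)$-bit description, so (1) requires disclosure of a constant fraction of the description length. Here and in the next remark, constants depend on $N$ and $\gamma$.

**Remark 2.** The theorem also bounds iterations. Suppose a participant accesses its cost only by minimizing $f_i+\psi$ over $\Omega_i$, for adaptively chosen continuous, strictly convex $\psi$. On Example 1 this covers the Consensus-Tracking-ADMM of Xie et al. (2026). At the minimizer, an optimal $\kappa$ in (3) lies in the hull of $n+1$ accepted bundles. Replacing $K_i$ by that hull preserves the cost there and lowers it nowhere. Given $\psi$, the minimizer and the minimum are thus determined by $t_i$ and $n+1$ plans, which take $O(n^2)$ bits. Each solve discloses at most that much. Beating the bounds of Theorem 1 in $\delta$-dominant strategies therefore takes $2^{\Omega(n)}$ local solves, even with exact real messages.

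## 5 Design of incentive mechanisms

### 5.1 Shadow pricing mechanism

In Example 2, a single participant is small relative to the market, and posted prices are effective. Choose a maximal $1/N$-separated set $\Xi_i\subseteq\Omega_i$ containing $0$. Every point of $\Omega_i$ is within $1/N$ of $\Xi_i$, and comparing volumes gives $|\Xi_i|\le(2N+1)^n$.

> **Algorithm 1: One-pass shadow pricing**
>
> Draw a uniformly random order $i_1,\dots,i_N$ and set $\lambda_1=0$. For $u=1,\dots,N$:
>
> 1. Offer the price $\lambda_u$ to participant $i=i_u$.
> 2. The participant chooses $x_i\in\Xi_i$ minimizing $f_i(x_i)-\lambda_u^{\mathrm T}x_i$. The choice is final, and $\Pi_i=\lambda_u^{\mathrm T}x_i$.
> 3. Put $g_u=d/N-x_i$. Let $\lambda_{u+1}$ be the projection of $\lambda_u+g_u/(2\sqrt N)$ onto the unit ball.

**Proposition 2.** *Algorithm 1 is $0$-dominant, and honest payoffs are nonnegative. Each participant sends $O(n\log N)$ bits. The expected loss is at most $4\sqrt N+2$ in every dimension.*

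The algorithm never revisits a decision, so one might expect further iterations to help. In high dimension, they cannot improve the order of the loss.

**Theorem 2.** *There are absolute constants $\eta>0$ and $n_1$ with the following property. For every $N\ge2$ and $n\ge n_1N$, there are sets $\Omega_i$ and a vector $d$ in Example 2 such that every $(\eta/\sqrt N)$-dominant mechanism with disclosure at most $2^{\eta n/N}$ has expected loss at least $\eta\sqrt N$ on some instance. That instance has an optimal multiplier of norm at most $1/2$.*

For example, if $n\ge N^2$, the least worst-case loss of dominant-strategy mechanisms with polynomial communication is $\Theta(\sqrt N)$.

### 5.2 Vickrey–Clarke–Groves mechanism

The next result shows that Theorem 1 needs both dominance and the disclosure bound.

**Proposition 3.** *For Example 1 and $\varepsilon\in(0,1)$, welfare at least $\mathrm{OPT}-\varepsilon$ is attained by each of the following:*

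(i) *an $\varepsilon$-ex-post mechanism in which each participant sends $\mathrm{poly}(n,N,1/\varepsilon)$ bits;*

(ii) *an $\varepsilon$-dominant mechanism in which each participant sends $(N/\varepsilon)^{O(n)}$ bits.*

For fixed $N$ and sufficiently small fixed $\varepsilon$, the disclosure needed in dominant strategies is therefore $2^{\Theta(n)}$.

This changes the comparison between the two mechanisms. VCG offers near-optimal outcomes with either limited disclosure or dominant strategies. When both are required, no payment rule improves the worst-case order of the loss of one-pass shadow pricing in high-dimensional markets.

## 6 Conclusion

Convexity makes it possible to optimize without collecting the participants' cost functions, and to sustain honesty as an ex-post equilibrium. We have shown that dominant strategies cannot be added to these guarantees. Without exponential disclosure, equal splitting is optimal up to a constant factor for a fixed group sharing many resources. One-pass shadow pricing is optimal up to a constant factor in high-dimensional markets with bounded prices.

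Three questions remain. First, the bounds are asymptotic, and the constants arising from (2) make $\eta$ extremely small; the true dependence on $N$ is open. Second, for $N\ge3$ there is a gap between $1/N$ and $\min\{1/2,4/N\}$. Finally, the results are information-theoretic. They do not exclude cryptographic commitments against computationally bounded participants.

## References

Agrawal, S. and Devanur, N. R. (2015). Fast algorithms for online stochastic convex programming. *Proc. SODA*.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4).

Chen, Z. and Wang, Y. (2026). Gradient manipulation in distributed stochastic gradient descent with strategic agents: Truthful incentives with convergence guarantees. arXiv:2603.27962.

Dobzinski, S., Ron, S., and Vondrák, J. (2022). On the hardness of dominant strategy mechanism design. *Proc. STOC*. arXiv:2206.00334.

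Fadel, R. and Segal, I. (2009). The communication cost of selfishness. *Journal of Economic Theory*, 144(5).

Groves, T. (1973). Incentives in teams. *Econometrica*, 41(4).

Kuhn, H. W. (1953). Extensive games and the problem of information. In *Contributions to the Theory of Games II*.

Li, X., Sun, C., and Ye, Y. (2020). Simple and fast algorithm for binary integer and online linear programming. *Proc. NeurIPS*.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research*, 6(1).

Nisan, N. (2002). The communication complexity of approximate set packing and covering. *Proc. ICALP*.

Parkes, D. C. and Shneidman, J. (2004). Distributed implementations of Vickrey–Clarke–Groves mechanisms. *Proc. AAMAS*.

Qiu, F. V. (2026). The hardness of dominant strategy mechanism design, revisited. arXiv:2610.06773.

Rubinstein, A., Saxena, R. R., Thomas, C., Weinberg, S. M., and Zhao, J. (2021). Exponential communication separations between notions of selfishness. *Proc. STOC*. arXiv:2012.14898.

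Tanaka, T., Farokhi, F., and Langbort, C. (2017). Faithful implementations of distributed algorithms and control laws. *IEEE Transactions on Control of Network Systems*, 4(2).

Xie, D., Wang, X., Tang, Y., and Song, J. (2026). Harnessing individual motivation for collective efficiency: A mechanism-driven distributed optimization method. arXiv:2605.23864.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proc. ICML*.

---

# Supplementary Material

## A Proofs of the lemmas, propositions and theorems

### A1 Proof of Lemma 1

Fix $\tau$. Let $U(t,S)$ be the expected payoff of $i$ when it is honest with cost $-tv_S$. It could instead follow the strategy prescribed for $-t'v_{S'}$. Hence

$$
U(t,S)\ge U(t',S')+\mathbb E_{t',S'}\big[tv_S(x)-t'v_{S'}(x)\big]-\delta, \tag{A1}
$$

where the expectation refers to that other strategy.

Apply (A1) in both directions to consecutive weights with the same key set:

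$$
\frac1L\,a\Big(\frac{s-1}L,S,\tau\Big)-\delta
\le U\Big(\frac sL,S\Big)-U\Big(\frac{s-1}L,S\Big)
\le\frac1L\,a\Big(\frac sL,S,\tau\Big)+\delta .
$$

At weight zero the cost is the zero function, so $U_0=U(0,S)$ does not depend on $S$. Summing, and using $0\le a\le1$, gives

$$
G_s(S,\tau)-\frac1L-L\delta\le U(s/L,S)-U_0\le G_s(S,\tau)+L\delta .
$$

If $S'\subseteq S$, then $v_{S'}\le v_S$, so (A1) also gives $U(s/L,S')\le U(s/L,S)+\delta$. Therefore

$$
G_s(S',\tau)\le G_s(S,\tau)+\frac1L+(2L+1)\delta\le G_s(S,\tau)+\frac2L. \qquad ∎
$$

### A2 Preparation for Lemma 2

Let $\bar\sigma$ be the strategy that, at each view, averages the reply distributions of the finitely many strategies $\sigma_j[f_B]$. Each of these distributions has a density with respect to that of $\bar\sigma$. We choose it jointly measurable in the view and the reply. Let $w_B(h)$ be the product of these densities over the replies recorded in the view $h$.

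Fix any strategies of the other participants. Up to any point of the run, the law of the entire history under $\sigma_j[f_B]$ has density $w_B(h_j)$ with respect to its law under $\bar\sigma$. This is because all other transition kernels are the same. For uniform $B$, the posterior given the entire history is consequently

$$
\pi(B\mid h_j)=\frac{w_B(h_j)}{\sum_{B'}w_{B'}(h_j)}. \tag{A2}
$$

This function depends only on $j$'s view, and it is the same for all strategies of the others.

At view $h$, the strategy $\tau^0$ draws a table from $\pi(\cdot\mid h)$ and gives the reply prescribed for it. The strategy $\tau^c$ does the same with $\pi(\cdot\mid h)$ conditioned on $B(c)=y$. Where a denominator vanishes, we use the uniform distribution on tables. By induction over rounds, $\tau^0$ generates the same law of histories as honest play with a uniform table. Likewise, $\tau^c$ generates the same law as honest play with a uniform table conditioned on $B(c)=y$.

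Let

$$
Z_c(u)=q\,\pi\big(B(c)=y\mid h_j\text{ after round }u\big),\qquad Z_c(0)=1.
$$

Under $\tau^0$, this is a martingale with respect to the entire history, and it changes only when $j$ replies. By Bayes' rule, it is also the density of the law of the history under $\tau^c$ with respect to its law under $\tau^0$.

### A3 Proof of Lemma 2

Let $\omega_c(u)$ be the conditional variance of $Z_c(u)$ given the history just before the $u$th reply, when that reply is drawn from $\tau^0$. By (A2), it is a fixed function of $j$'s view at that point. Define

$$
T_c=\min\Big\{u:\ \sum_{u'\le u}\omega_c(u')>L^{-2}\Big\},
$$

with $T_c=\infty$ if there is no such round. Participant $j$ knows whether $T_c=u$ before sending its $u$th reply.

(i) Markov's inequality and orthogonality of martingale increments give the first inequality below. Pinsker's inequality gives the second:

$$
\Pr(T_c<\infty)\le L^2\,\mathbb E\big(Z_c(T)-1\big)^2\le L^2q^2\,I\big(B(c);h_j\big).
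$$

The entries of a uniform table are independent, so

$$
\sum_c I\big(B(c);h_j\big)\le I(B;h_j)=I(f_B;h_j)\le C.
$$

The expected number of opened keys is thus at most $L^2q^2C\le M/(kL)$.

(ii) Stop the history just before the reply in round $T_c$, or at the end if $T_c=\infty$. Under the delayed strategy, the stopped history has the same law as under $\tau^0$. Its law under $\tau^c$ has density

$$
Z^*=1+\sum_{u=1}^{T}\mathbf 1\{u<T_c\}\big(Z_c(u)-Z_c(u-1)\big)
$$

with respect to that law. The event $u<T_c$ is determined before the $u$th reply. Hence, under $\tau^0$,

$$
\mathbb E(Z^*-1)^2=\mathbb E\sum_{u=1}^{T}\mathbf 1\{u<T_c\}\,\omega_c(u)\le L^{-2}.
$$

The two stopped laws are therefore within total variation distance $\frac12\mathbb E|Z^*-1|\le1/(2L)$. After the stopping point, both runs use the same kernels, which cannot increase this distance. ∎

### A4 Proof of Lemma 3

Draw $b\in S'\subseteq S$ uniformly, subject to $|S'|=L^r$ and $|S|=L^{r+1}$. Then $(S',b)$ and $(S,b)$ have the distributions used to define $\bar G_s(r)$ and $\bar G_s(r+1)$, respectively. Let $(\tau',\tau'')$ be either $(\tau^0,\tau^b)$ or $(\tau^b,\tau^0)$.

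For each realization of $(S,S',b)$, define a strategy $\tau$ for $j$ as follows.

- Before round $T_b$, use $\tau^0$.
- In round $T_b$, before replying, raise an *alarm* if some $c\in S\setminus S'$ has $T_c\le T_b$.
- From that reply onward, use $\tau'$ if there was an alarm and $\tau''$ otherwise.

This strategy uses only $j$'s view and does not depend on $i$'s weight $t$. Whether round $T_b$ is reached, and whether there is an alarm, are decided before any departure from $\tau^0$. We may therefore compute the probabilities of these events under $\tau^0$.

*Participant $i$ is honest with cost $-tv_S$.* Given $S$, a run under $\tau^0$ is independent of $(S',b)$. If any key of $S$ is opened, let $c^*$ be the first, with ties broken by index. If $T_b<\infty$ and there is no alarm, then $c^*\in S'$. This has probability at most $|S'|/|S|=1/L$. Outside this event, $\tau$ agrees with the strategy that always switches to $\tau'$ at $T_b$. If $\tau'=\tau^0$, that strategy is $\tau'$ itself. Otherwise Lemma 2(ii) compares it with $\tau'$. In both cases,

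$$
\big|\mathbb E\,a(t,S,\tau)-\mathbb E\,a(t,S,\tau')\big|\le\frac3{2L}. \tag{A3}
$$

*Participant $i$ is honest with cost $-tv_{S'}$.* Given $S'$, a run under $\tau^0$ is independent of $S$. Each key outside $S'$ belongs to $S$ with probability

$$
\frac{|S|-|S'|}{M-|S'|}\le\frac kM .
$$

An alarm requires an opened key in $S\setminus S'$. By Lemma 2(i), its probability is at most $1/L$. Outside this event, $\tau$ agrees with the strategy that always switches to $\tau''$ at $T_b$. As before,

$$
\big|\mathbb E\,a(t,S',\tau)-\mathbb E\,a(t,S',\tau'')\big|\le\frac3{2L}. \tag{A4}
$$

Apply Lemma 1 for each realization of $(S,S',b)$ and take expectations. Since (A3) and (A4) hold for every $t$, we obtain

$$
\mathbb E\,G_s(S',\tau'')\le\mathbb E\,G_s(S,\tau')+5/L.
$$

The two choices of $(\tau',\tau'')$ give the two inequalities. ∎

### A5 Proof of Lemma 4

(i) The function $\max_{p\in\mathcal P}p^{\mathrm T}(\kappa-x_i)_+$ is jointly convex in $(\kappa,x_i)$, nonincreasing in $x_i$, and takes values in $[0,1]$. It is $m^{-1/2}$-Lipschitz in $x_i$ because $\|p\|=m^{-1/2}$. Minimizing over the nonempty compact convex set $K_i$ preserves these properties in $x_i$.

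Every plan gives $i$ the $m$ resources $(\nu,\Phi)$ with $\Phi\equiv i$. Taking $p$ uniform on them shows that $v_i(0)=0$. Enlarging a key set enlarges $K_i$, so it cannot decrease $v_i$.

(ii) We choose a plan one pair at a time. For a pair inside $J$, choose keys witnessing the match and use their common label. For $i\in J$ and $j\notin J$, choose any $c_{ij}\in S_{ij}$ and any $c_{ji}$, and set $y_{ij}=B_{ij}(c_{ji})$. Complete the plan arbitrarily. Every member of $J$ accepts it, so $x_i=\kappa_i(z)$ is the required allocation.

(iii) Let $\mathcal U$ contain all label tokens and all tokens $(i,j,c)$ with $c\in S_{ij}$. Then $|\mathcal U|\le N^2k+N^2q/2\le N^2q$.

Suppose distinct $i,j\in Q$ accept plans $z,z'$, respectively, with $z\cap\mathcal U=z'\cap\mathcal U$. The token $(i,j,c_{ij})$ of $z$ lies in $\mathcal U$, so $z'$ uses the same key $c_{ij}\in S_{ij}$. Similarly, the plans share a key $c_{ji}\in S_{ji}$ and the label $y_{ij}$. Acceptance gives

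$$
B_{ij}(c_{ji})=y_{ij}=B_{ji}(c_{ij}),
$$

which is a match and contradicts the hypothesis. Hence there is a map $F$ from subsets of $\mathcal U$ to $[N]$ such that $F(z\cap\mathcal U)=i$ whenever $i\in Q$ accepts $z$.

For $\nu\in[m]$ and $Y\subseteq[D]$, define

$$
\Phi_\nu(Y)=F\big(\mathcal U\cap\chi_\nu^{-1}(Y)\big).
$$

Let $p$ be uniform on the $m$ resources $(\nu,\Phi_\nu)$.

For any plan $z$, we have $\Phi_\nu(\chi_\nu(z))=F(z\cap\mathcal U)$ unless a token of $z$ collides under $\chi_\nu$ with a different token of $\mathcal U$. The fraction of indices $\nu$ with such a collision is at most

$$
2N^2\cdot N^2q\cdot\frac2D=\frac1\ell .
$$

Thus $p^{\mathrm T}\kappa_i(z)\ge1-1/\ell$ whenever $i\in Q$ accepts $z$. The same bound holds on $K_i$ by linearity. Since $p^{\mathrm T}(\kappa-x_i)_+\ge p^{\mathrm T}\kappa-p^{\mathrm T}x_i$, the claim follows from (3). ∎

### A6 Proof of Lemma 5

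(i) Let the added edge be $\{i,j\}$. Condition on all random data except $t_i$, $(S_{ij},b_{ij})$ and $B_{ji}$. The conditioned data have the same law with and without the edge. Indeed, the edge can be imposed by first drawing $B_{ij}$ uniformly and then constraining only $B_{ji}$.

The label $y=B_{ij}(b_{ji})$ is now fixed, as are the costs of everyone other than $i$ and $j$. The cost of $i$ is a function of $(t_i,S_{ij})$, and the cost of $j$ is a function of $B_{ji}$. By Lemma 4(i), Assumption 1 holds. The variables $t_i$ and $(S_{ij},b_{ij})$ keep their original independent distributions.

Without the edge, $B_{ji}$ is uniform. With the edge, it is uniform subject to $B_{ji}(b_{ij})=y$. These are the two cases compared in Proposition 1. Averaging over the conditioned data proves the claim.

(ii) If no pair in $Q$ matches, Lemma 4(iii) and feasibility give

$$
\sum_{i\in Q}v_i(x_i)\le p^{\mathrm T}\mathbf 1+N/\ell=1+N/\ell .
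$$

Some pair in $Q$ matches with probability at most $N/(2\ell)$, and the sum never exceeds $N$. Its expectation is thus at most $1+N/\ell+N^2/(2\ell)\le1+N^2/\ell$. ∎

### A7 Proof of Theorem 1

We will choose $\ell$ large in terms of $N$ and $\gamma$. Given $\ell$, take $\delta=1/(3L^2)$. By (2), there are $\eta>0$ and $n_0$ such that $M\ge q$ and $2^{\eta n}\le M/(kq^2L^3)$ for all $n\ge n_0$. Then (1) holds. Every instance below has $\mathrm{OPT}>0$, and its welfare is at most $\sum_i v_i(x_i)$ because $t_i\le1$.

First let $H$ be complete. Lemma 4(ii) gives $\mathrm{OPT}\ge N(1-1/\ell)$. For any pair $\{i,j\}$, delete its edge and apply both parts of Lemma 5:

$$
\alpha_i(H)+\alpha_j(H)\le1+\frac{N^2+24}{\ell}.
$$

Averaging over pairs gives

$$
\mathbb E\,W\le\frac N2\Big(1+\frac{N^2+24}{\ell}\Big).
$$

For large $\ell$, we have $\mathbb E\,W\le(1/2+\gamma)\,\mathbb E\,\mathrm{OPT}$. Hence some instance satisfies $W\le(1/2+\gamma)\mathrm{OPT}$.

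Next fix $\theta\in(0,1)$. Form $J\subseteq[N]$ by omitting each participant independently with probability $\theta$. Let $H_J$ consist of all edges inside $J$, and draw an instance from $\mathcal D_{H_J}$. By Lemma 4(ii),

$$
\mathbb E\,\mathrm{OPT}\ge(1-\theta)N(1-1/\ell). \tag{A5}
$$

Deleting the edges at $i$ one at a time, Lemma 5(i) gives

$$
\alpha_i(H_J)\le\alpha_i(H_{J\setminus\{i\}})+12N/\ell .
$$

The set $J\setminus\{i\}$ is independent of whether $i\in J$. Therefore

$$
\theta\,\mathbb E\,\alpha_i(H_{J\setminus\{i\}})=\mathbb E\big[\mathbf 1\{i\notin J\}\,\alpha_i(H_J)\big].
$$

The complement of $J$ contains no edge. Summing over $i$ and applying Lemma 5(ii), we obtain

$$
\mathbb E\,W\le\frac1\theta\,\mathbb E\sum_{i\notin J}\alpha_i(H_J)+\frac{12N^2}{\ell}
\le\frac{1+N^2/\ell}{\theta}+\frac{12N^2}{\ell}. \tag{A6}
$$

For $\theta=1/2$, the ratio of the bounds (A6) and (A5) tends to $4/N$ as $\ell\to\infty$. This completes (i). For $\theta=N^{-1/2}$, the bound (A5) minus the bound (A6) tends to $N-2\sqrt N$. This proves (ii). ∎

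### A8 Proof of Proposition 2

We use the standard bound for online gradient ascent (Zinkevich, 2003). Let $g_1,\dots,g_T$ have norm at most $\Delta$. Start from $\lambda_1=0$, and let $\lambda_{u+1}$ be the projection of $\lambda_u+\Gamma g_u/(\Delta\sqrt T)$ onto the ball of radius $\Gamma$ about $0$. Then

$$
\sum_{u=1}^T\lambda_u^{\mathrm T}g_u\ge\Gamma\Big\|\sum_{u=1}^T g_u\Big\|-\Gamma\Delta\sqrt T. \tag{A7}
$$

In Algorithm 1, a participant cannot affect the price offered to it. Its payoff depends only on that price and its own choice. Honesty is therefore dominant, and the option $0$ makes the honest payoff nonnegative. The bit count follows from the size of $\Xi_i$.

Let $x^*$ be optimal, and put $g_i^*=d/N-x_i^*$. Comparing the participant's choice with a point of $\Xi_{i_u}$ nearest to $x^*_{i_u}$ gives

$$
f_{i_u}(x_{i_u})+\lambda_u^{\mathrm T}g_u\le f_{i_u}(x^*_{i_u})+\lambda_u^{\mathrm T}g^*_{i_u}+2/N. \tag{A8}
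$$

The vectors $g_i^*$ sum to zero and have mean squared norm at most $1$. Their mean over a uniformly random subset of size $s$ therefore has expected squared norm at most $1/s$.

Given $i_1,\dots,i_{u-1}$, the price $\lambda_u$ is fixed and $i_u$ is uniform among the remaining participants. Hence

$$
\mathbb E\,\lambda_u^{\mathrm T}g^*_{i_u}\le(N-u+1)^{-1/2}.
$$

These terms sum to at most $2\sqrt N$. Feasibility gives $\|d\|\le N$, so $\|g_u\|\le2$. Sum (A8), apply (A7) with $(\Gamma,\Delta,T)=(1,2,N)$, and note that $\sum_u g_u=d-\sum_i x_i$. The expected loss is at most $4\sqrt N+2$. ∎

### A9 Proof of Theorem 2

Form $P=\lfloor N/2\rfloor$ pairs of participants, and give each pair its own block of $n'=\lfloor n/P\rfloor$ coordinates. In each block, use the two-participant construction of Section 4.2 with $\ell=100$ and dimension $n'$. The parameters $L,k,q,D,\Lambda$ are then absolute constants. For $n_1$ large, we have $n'\ge n/N$ and $m\ge n'/(2\Lambda)$.

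The set $\Omega_i$ consists of the vectors $x_i=\xi_i/\sqrt{n'}$, where $\xi_i\in[0,1]^{n'}$ is supported on the block of $i$. Let $d$ equal $\mathbf 1/\sqrt{n'}$ on each block and zero elsewhere. An unpaired participant has $\Omega_i=\{0\}$. Use the costs

$$
f_i(x_i)=-\beta\,t_iv_i(\xi_i),\qquad \beta=\frac12\sqrt{\frac m{Pn'}} .
$$

By Lemma 4(i), they are $1/(2\sqrt P)$-Lipschitz in $x_i$.

Any outcome can be made feasible by replacing $\xi_j$ with $\mathbf 1-\xi_i$ in each pair $\{i,j\}$. By the Lipschitz bound and Cauchy–Schwarz, this raises the cost by at most $\frac12\|\sum_i x_i-d\|$. Thus $f(x)+\frac12\|\sum_i x_i-d\|\ge f^*$ for every outcome. The minimax theorem then gives an optimal multiplier of norm at most $1/2$.

For a pair $e=\{i,j\}$, define

$$
Y_e=v_i(\xi_i)+v_j(\xi_j),\qquad \rho_e=\frac{\|\xi_i+\xi_j-\mathbf 1\|}{\sqrt m}.
$$

Let $\mathrm{OPT}_e$ be the maximum of $t_iv_i+t_jv_j$ subject to $\xi_i+\xi_j=\mathbf 1$. Cauchy–Schwarz gives $\|\sum_i x_i-d\|\ge2\beta\sum_e\rho_e$. Hence

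$$
\text{loss}\ge\beta\sum_e\big(\mathrm{OPT}_e-Y_e+2\rho_e\big). \tag{A9}
$$

Independently for each pair, include its edge with probability $1/2$ and draw its data as in Section 4.3. Divide all costs and payments by $\beta$. Since $\beta\ge1/(2\sqrt{\Lambda N})$ and $M=2^{\Theta(n')}$, condition (1) holds for the rescaled mechanism when $\eta$ is small enough and $n_1$ is large enough.

Fix a pair $e$. Let $Y^1$ and $Y^0$ be the expectations of $Y_e$ with and without its edge. The proof of Lemma 5(i) does not use feasibility of the outcome. Applying it to both members, conditionally on the data of the other pairs, gives

$$
Y^1-Y^0\le24/\ell .
$$

With the edge, $\mathrm{OPT}_e\ge2-2/\ell$. The expected summand in (A9) is then at least $2-2/\ell-Y^1$.

Without the edge, $\mathrm{OPT}_e\ge1-1/\ell$. If the pair does not match, Lemma 4(iii) and $\|p\|=m^{-1/2}$ give $Y_e\le1+\rho_e+2/\ell$. A match has probability at most $1/(2\ell)$, and $Y_e\le2$ always. Thus $\mathbb E\rho_e\ge Y^0-1-3/\ell$ in this case, and the expected summand is at least

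$$
1-\frac1\ell-Y^0+2\Big(Y^0-1-\frac3\ell\Big)=Y^0-1-\frac7\ell .
$$

The average of the two cases is at least $(1-33/\ell)/2\ge1/3$. Since $P\ge N/3$, the expected loss is at least

$$
\frac{\beta P}3=\frac16\sqrt{\frac{Pm}{n'}}\ge\frac16\sqrt{\frac N{6\Lambda}} .
$$

Some instance attains this bound. Decreasing $\eta$ if necessary completes the proof. ∎

### A10 Proof of Proposition 3

(i) Let $R=\lceil4N^2\sqrt n/\varepsilon\rceil$, and use the grid $\{0,1/R,\dots,1\}^n$. In round $u\le R^2$, participant $i$ returns a grid point $x_i^u$ minimizing $f_i(x_i)-\lambda_u^{\mathrm T}x_i$. The administrator updates the price as in (A7), with

$$
g_u=\mathbf 1-\sum_i x_i^u,\qquad \Gamma=N,\qquad \Delta=N\sqrt n,\qquad T=R^2 .
$$

Rounding an optimal bundle up to the grid does not increase its cost. Comparing with these rounded bundles gives

$$
f(x^u)+\lambda_u^{\mathrm T}g_u\le f^*+N^2\sqrt n/R.
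$$

Let $\bar x$ and $\bar g$ be the averages over rounds. Convexity and (A7) give

$$
f(\bar x)+N\|\bar g\|\le f^*+2N^2\sqrt n/R\le f^*+\varepsilon/2.
$$

Divide $\bar x$ by $1+\|\bar g\|$ and give any unused resources to participant 1. The result $x$ is feasible. By concavity and monotonicity, each utility falls by at most $\|\bar g\|$. The welfare is therefore at least $\mathrm{OPT}-\varepsilon/2$.

In one further round, each participant reports its utility for its final bundle, rounded down to a multiple of $\varepsilon/(2N)$. Each is paid the sum of the others' reports, which is a Groves payment. Against honest opponents, every strategy earns at most $\mathrm{OPT}$, and honesty earns at least $\mathrm{OPT}-\varepsilon$. Each participant sends $O(R^2n\log R)$ bits.

(ii) Use the grid with $R=\lceil2N^2/\varepsilon\rceil$. In a single round, every participant reports its utility at all grid points, rounded down as above. The administrator chooses a feasible grid allocation that maximizes reported welfare and makes the same Groves payments. The others' reports cannot depend on a participant's own report. A deviation therefore gains at most the rounding error $\varepsilon/(2N)$.

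To bound the welfare loss, multiply an optimal allocation by $1-N/R$, round each bundle up to the grid, and give the remainder to participant 1. This feasible grid allocation loses at most $N^2/R\le\varepsilon/2$. Rounding the reports loses at most a further $\varepsilon/2$. Each participant sends $(N/\varepsilon)^{O(n)}$ bits. ∎
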